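# Variance Reduction without Control Variates: Optimal Rates for Snap-Point Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SAAG-II and SAAG-IV methods add a full gradient at a snap point to every stochastic gradient, but subtract only a $1/m$ fraction of the control variate of SVRG. We ask what a snap point is worth when the control variate is absent, so that no sample is evaluated twice. Suppose that the Hessian is $\rho$-Lipschitz and that $m$ stochastic gradients of variance $\sigma^2$ are drawn per full gradient. We show that, above an explicit threshold on $m$, the smoothness constant $L$ in the accelerated rates can be replaced by $h=(\rho^2\sigma^2/m)^{1/4}$. The methods give the snap-point gradient a growing weight and take stochastic gradients at stretched points. For strongly convex problems, we determine the optimal linear rate at every order of smoothness of the Hessian, up to a constant factor in $h$. The lower bound holds for randomized methods and additive Gaussian noise. For non-strongly convex problems with Hölder continuous Hessian, we determine the minimax error of methods without internal randomness up to an absolute constant.

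## 1 Introduction

In large-scale learning, full gradients are accurate but expensive, while stochastic gradients are cheap but noisy. Variance reduction methods combine the two by evaluating one sample at two points, so that its noise cancels in the difference. This requires noise that can be replayed. The snap-point methods of Chauhan, Sharma and Dahiya [1] keep the full gradient but give up almost all of this cancellation, and their bounds contain a constant error term. We determine what can be achieved with the information that such methods retain.

### 1.1 Optimization Problem

We consider
$$\min_{w\in\mathbb R^d}\ F(w)=f(w)+g(w),$$
where $g$ is closed, proper and convex. A method starts from $w_0$, within distance $R$ of a minimizer $w^*$. It can compute the full gradient $\nabla f(w)$, or a stochastic gradient $G(w)=G(w,\xi)$ with a fresh hidden sample $\xi$. We fix $\sigma,\rho,\nu>0$ and assume the following.

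* **(A1)** $\mu I\preceq\nabla^2f\preceq LI$, where $0\le\mu<L$.
* **(A2)** $\mathbb E\,G(w)=\nabla f(w)$ and $\mathbb E\|G(w)-\nabla f(w)\|^2\le\sigma^2$ for all $w$.
* **(A3)** With $p=\lceil\nu\rceil$, we have $\|\nabla^{p+1}f(w)-\nabla^{p+1}f(w')\|\le\rho\|w-w'\|^{\nu+1-p}$ for all $w,w'$.

The case $\nu=1$ is a Lipschitz Hessian. Logistic regression with an $l_2$ term satisfies these assumptions for every $\nu$.

### 1.2 Solution Techniques for Optimization Problem

Accelerated gradient descent uses $O(\sqrt{L/\mu}\log(1/\epsilon))$ full gradients, and stochastic gradient descent converges sublinearly. Given a snap point $\tilde w$ and a mini-batch $B$, SVRG [2] and SAAG-II and IV [1] use the direction
$$\nabla f_B(w)-\gamma\nabla f_B(\tilde w)+\nabla f(\tilde w).$$
SVRG takes $\gamma=1$ and the SAAGs take $\gamma=1/m$, where $m$ is the epoch length. For additive noise, $f_B=f+\langle\xi,\cdot\rangle$, the SAAG direction equals
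$$\nabla f(w)+(1-1/m)\,\xi+(1-1/m)\nabla f(\tilde w).\tag{1}$$
It therefore carries the information of one ordinary stochastic gradient and the known full gradient.

This suggests the following class. A *single-use method* with budget $(S,m)$ computes at most $S$ full gradients and $mS$ stochastic gradients, at adaptively chosen points and in any order. Can the stochastic gradients improve the linear rate of such a method, even when the gradient is far below their noise level? If so, by how much?

### 1.3 Research Contributions

The answer is expressed through
$$r=\Big(\frac{\sigma}{\rho\sqrt m}\Big)^{1/(1+\nu)},\qquad h=\rho r^\nu=\frac{\sigma}{r\sqrt m},\qquad \bar h=\min\{h,L-\mu\}.\tag{2}$$
Our upper bounds require $m\gtrsim1+L/h$, which holds for all large $m$.

(a) For $\nu\le1$, we give a single-use method that needs $O(\sqrt{1+h/\mu}\,\log(1/\epsilon))$ full gradients if $\mu>0$, and $O(1+R\sqrt{h/\epsilon})$ if $\mu=0$. Neither count depends on $L$.

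(b) When $h$ is small compared with $\mu$, a simpler method reduces the distance to the solution by a factor $O(h/\mu)$ per epoch. It allows every $\nu$ and non-smooth regularizers.

(c) For $\mu>0$ and every $\nu$, the optimal rate per full gradient is the Chebyshev rate for condition number $1+\Theta(\bar h/\mu)$.

(d) For $\mu=0$ and $\nu\le1$, we find the minimax error of methods without internal randomness up to an absolute constant.

## 2 Notations and Related Work

### 2.1 Notations

Norms are Euclidean or operator norms, and $f^*=f(w^*)$ when $g=0$. The positive constants $c_p,C_p$ depend only on $p$ and may change between statements. For $\mu>0$, define the increasing function
$$q(s)=\frac{\sqrt{\mu+s}-\sqrt\mu}{\sqrt{\mu+s}+\sqrt\mu},\qquad\text{with inverse}\quad q^{-1}(x)=\frac{4\mu x}{(1-x)^2}.\tag{3}$$
This is the Chebyshev rate for the interval $[\mu,\mu+s]$.

### 2.2 Related Work

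Zhang, Mahdavi and Jin [3] showed that $O(\log(1/\epsilon))$ full gradients suffice when enough stochastic gradients are available. Like SVRG, their method evaluates each sample at two points. So does the index-free variant of SVRG in [4].

The closest algorithmic idea is the implicit gradient transport of Arnold et al. [5], which combines an old gradient estimate with a stochastic gradient at an extrapolated point. Cutkosky and Mehta [6] analysed it for non-convex problems with Lipschitz Hessian. These works use no full gradients, and their rates under noise are sublinear. Our estimator anchors the transport at an exact gradient and extrapolates to a fixed radius. Higher-order differences in stochastic approximation go back to Fabian [7]. Our outer loop is the accelerated proximal scheme of Monteiro and Svaiter [8] in its strongly convex form (see [9]). The inner analysis uses the averaging identity of Polyak and Juditsky [10].

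The closest lower bound is that of Woodworth et al. [11], for distributed convex optimization with intermittent communication. For Lipschitz Hessians, it contains the terms of our Theorem 4 up to logarithms, with communication rounds in place of full gradients. They left a gap to the known upper bounds. Theorem 4 adapts their construction, which builds on [12]. What is new in (d) is a method that attains the bound in our model.

For exact matrix-vector products, randomized lower bounds of order $\sqrt{L/\mu}\log(1/\epsilon)$ are known [13], and conditioning on the unseen block of a random matrix is an established technique [14]. Theorem 3 must also handle many noisy products. For this we introduce a potential that charges each query according to its signal-to-noise ratio.

## 3 Stretched Estimator and Proximal Method

Fix a snap point $\tilde w$ at which $\nabla f(\tilde w)$ is known. Write $w=\tilde w+te$ with $t\ge0$ and $\|e\|=1$. Let $l_0,\dots,l_p$ be the Lagrange polynomials for the nodes $s_j=jr/p$. Define
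$$\tilde\nabla(w)=\begin{cases}l_0(t)\nabla f(\tilde w)+\sum_{j=1}^pl_j(t)\,G(\tilde w+s_je),&t<r,\\ G(w),&t\ge r.\end{cases}\tag{4}$$
For $p=1$ and $0<t<r$, put $\theta=r/t$. Then
$$\tilde\nabla(w)=\frac1\theta\Big[G\big(\tilde w+\theta(w-\tilde w)\big)+(\theta-1)\nabla f(\tilde w)\Big].$$
The bracket has the form (1), except that the weight of the snap-point gradient grows as the iterates converge.

Put
$$\Lambda_p=\sup_{0<t\le r}\frac rt\sum_{j=1}^p|l_j(t)|,\qquad H=2\Lambda_ph.$$
The constant $\Lambda_p\ge1$ depends only on $p$. It is finite because $l_j(0)=0$ for $j\ge1$. For $\nu\le1$ we have $H=2h$.

**Algorithm 1 (proximal method).** Set $\tilde w^0=w_0$. For $s=0,1,\dots$:

1. Compute the full gradient at the snap point $\tilde w^s$, and set $w^s_0=\tilde w^s$.
2. For $k=0,\dots,m-1$, set $\eta_k=1/(mH+\mu k/4)$ and
$$w^s_{k+1}=\operatorname{prox}_{\eta_kg}\big(w^s_k-\eta_k\tilde\nabla(w^s_k)\big).$$
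3. Set $\tilde w^{s+1}=w^s_m$.

## 4 Accelerated Algorithm

Let $g=0$. When $h$ exceeds $\mu$, the bias of (4) can dominate the curvature. We then apply (4) to proximal subproblems and check each result with a second full gradient.

**Algorithm 2 (accelerated method).** Set $\lambda=500H$, $\eta=1/(mH)$, $x=z=w_0$ and $A=0$. Repeat the following *trial*.

1. Let $a>0$ solve $\lambda a^2=(A+a)(1+\mu A)$. Put $A_+=A+a$ and $a'=a(1+\mu A)/(1+\mu A_+)$.
2. Compute the full gradient at the snap point $\tilde w=(Ax+a'z)/(A+a')$.
3. Starting from $y_0=\tilde w$, take $m$ steps of
$$y_{k+1}=y_k-\eta\big[\tilde\nabla(y_k)+\lambda(y_k-\tilde w)\big].$$
4. Put $\omega=r/\max\{r,\|y_m-\tilde w\|\}$ and $m'=\lceil\omega m\rceil$. Take $m'$ further steps, and set $x_+=\frac1{m'}\sum_{k=m}^{m+m'-1}y_k$.
5. Compute $u=\nabla f(x_+)$. *Accept* if $\|u+\lambda(x_+-\tilde w)\|\le\lambda\|x_+-\tilde w\|$. In that case replace $(x,z,A)$ by $(x_+,z_+,A_+)$, where
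$$z_+=\frac{(1+\mu A)z+a\mu x_+-au}{1+\mu A_+}.$$
Otherwise leave $(x,z,A)$ unchanged.

A trial uses two full gradients and at most $2pm$ stochastic gradients. Averaging makes the gradient of the subproblem small without a factor of $L$. The averaging window is shortened when the iterates travel farther than $r$.

## 5 Analysis

**Theorem 1 (smooth problem).** *Let $g=0$, $\mu\ge0$, $\nu\le1$ and $mH\ge L+\lambda$. After $J$ trials of Algorithm 2, the number $K$ of accepted trials stochastically dominates a $\mathrm{Binomial}(J,1/2)$ variable. Whenever $K\ge1$,*
$$f(x)-f^*\le2\lambda R^2\min\Big\{K^{-2},\ \big(1+\sqrt{\mu/\lambda}\big)^{1-K}\Big\}.$$
*For $\nu>1$ and $\mu>0$, the same holds if $R\le R_0$, where $R_0>0$ depends only on $\mu,L,\rho,\nu,\sigma,m$.*

**Theorem 2 (non-smooth regularizer).** *Let $\nu>0$, $mH\ge L$ and $8H\le\mu$. Then Algorithm 1 satisfies*
$$\mathbb E\|\tilde w^s-w^*\|^2\le(8H/\mu)^{2s}R^2.$$

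**Theorem 3 (strongly convex lower bound).** *Let $\mu,\nu>0$. For every randomized single-use method with budget $(S,m)$, there is an instance with $g=0$ and $G(w)=\nabla f(w)+\xi$, $\xi\sim N(0,\sigma^2I/d)$, on which its output satisfies*
$$\|\hat w-w^*\|\ge\frac\mu L\min\{R,r\}\;q(c_p\bar h)^{S+1}$$
*with probability at least $2/3$. This remains true if the method may also evaluate $f$, and the sampled losses $f+\langle\xi,\cdot\rangle$, a number of times bounded independently of $d$.*

**Theorem 4 (non-strongly convex lower bound).** *Let $\mu=0$ and $\nu\le1$. For every single-use method with budget $(S,m)$ and no internal randomness, there is an instance with $g=0$ on which $f(\hat w)-f^*\ge\Gamma_S/800$ with probability at least $2/3$, where*
$$\Gamma_S=\frac{LR^2}{(mS)^2}+\min\Big\{\frac{\bar hR^2}{S^2},\ \frac{\sigma R}{\sqrt{mS}}\Big\}.$$

To compare the bounds, consider single-use methods with budget $(S,m)$ and no internal randomness. Let $\mathcal E_S$ be the infimum of the $\epsilon$ for which one of them achieves $f(\hat w)-f^*\le\epsilon$ with probability at least $1/2$, on every instance with $g=0$ and in every dimension.

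**Corollary 1 (optimal rates).** *Suppose $m\ge C_p(1+L/h)$.*

*(i) For $\mu>0$ and every $\nu>0$,*
$$q(c_p\bar h)\le\liminf_{S\to\infty}\mathcal E_S^{1/(2S)}\le\limsup_{S\to\infty}\mathcal E_S^{1/(2S)}\le q(C_p\bar h).$$
*The same holds if internal randomness is allowed.*

*(ii) For $\mu=0$, $\nu\le1$ and $S\ge2$, we have $\mathcal E_S=\Theta(\Gamma_S)$ with absolute constants.*

The proofs are in the Appendix. For a Lipschitz Hessian and $\mu\le h\le L-\mu$, the optimal number of full gradients as $\epsilon\to0$ is
$$\Theta\Big(\Big(\frac{\rho^2\sigma^2}{\mu^4m}\Big)^{1/8}\log\frac1\epsilon\Big).$$
As $m\to\infty$, the optimal contraction factor per epoch is $\Theta(h/\mu)$, which is of order $m^{-\nu/(2+2\nu)}$.

By (1), Theorem 3 also limits any method built from SAAG directions on fresh samples, with noise level $(1-1/m)\sigma$. The choice of snap points, momentum or function-value line search does not matter.

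The lower bounds concern high dimension and noise that cannot be replayed. They do not apply to a small data set whose points are recognized and reused, and we claim no improvement over SVRG in that setting.

## 6 Conclusion

A snap point improves the linear rate without a control variate, provided that the Hessian is regular and the weight of the snap-point gradient is allowed to grow. The optimal gain is the replacement of $L$ by $h$. Acceleration with a non-smooth regularizer, the non-strongly convex case with $\nu>1$, and an experimental study are left open.

## Appendix: Proofs

Lemmas 1–3 assume (A1)–(A3) and serve the upper bounds. Lemmas 4–6 serve Theorem 3. Write $\tau(w)=\min\{\|w-\tilde w\|,r\}$.

**Lemma 1 (bias and variance).** *We have*
$$\|\mathbb E\tilde\nabla(w)-\nabla f(w)\|\le H\tau(w),\qquad \mathbb E\|\tilde\nabla(w)-\mathbb E\tilde\nabla(w)\|^2\le mH^2\tau(w)^2.$$

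*Proof.* For $t\ge r$, use (A2) and $\sigma^2=mh^2r^2$. Let $t<r$. The variance is at most $\sigma^2\sum_{j\ge1}l_j(t)^2\le\Lambda_p^2mh^2t^2$.

By (A3), the map $s\mapsto\nabla f(\tilde w+se)$ differs from its Taylor polynomial of degree $p$ by at most $\rho s^{1+\nu}$. Interpolation reproduces that polynomial, and the remainder vanishes at $s_0=0$. So the bias is at most
$$\rho t^{1+\nu}+\Lambda_p(t/r)\rho r^{1+\nu}\le Ht.\qquad∎$$

**Lemma 2 (one step).** *Let $\phi$ be $\alpha$-strongly convex, $\alpha>0$, with $(1/\eta)$-Lipschitz gradient. Put $T=I-\eta\nabla\phi$ and $\zeta=\tilde\nabla(w)-\nabla f(w)$. For every $v$,*
$$\mathbb E\|T(w)-\eta\zeta-T(v)\|^2\le(1-\eta\alpha)\|w-v\|^2+(\eta/\alpha+\eta^2m)H^2\tau(w)^2.$$

*Proof.* The map $T$ is $(1-\eta\alpha)$-Lipschitz. By Lemma 1, the left side is at most
$$\big((1-\eta\alpha)\|w-v\|+\eta H\tau(w)\big)^2+\eta^2mH^2\tau(w)^2.$$
Apply convexity of the square with weights $1-\eta\alpha$ and $\eta\alpha$. ∎

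For $\nu>1$, the Hessian has a Lipschitz constant $\rho_1$ depending only on $L,\rho,p$. To see this, take unit vectors $u,e$. On $[0,1]$, the function $s\mapsto\langle u,\nabla^2f(w+se)u\rangle$ is within $\rho$ of its Taylor polynomial of degree $p-1$. That polynomial is therefore bounded by $L+\rho$, so its linear coefficient is at most $C_p(L+\rho)$ in absolute value.

**Lemma 3 (acceptance).** *Let $mH\ge L+\lambda$ and fix the past of a trial. Let $y^*$ minimize $\phi=f+\frac\lambda2\|\cdot-\tilde w\|^2$, and put $D=\|y^*-\tilde w\|$. If $\nu\le1$, or if $\nu>1$ and $2\rho_1D\le H$, then the trial is accepted with probability at least $1/2$.*

*Proof.* If $D=0$, all iterates equal $\tilde w$ and the trial is accepted. Let $D>0$ and $\delta=\min\{r,2D\}$.

*The noiseless path.* Let $v_0=\tilde w$ and $v_{k+1}=v_k-\eta\nabla\phi(v_k)$. Then $\|v_k-y^*\|\le(1-\eta\lambda)^kD$. Hence $\|v_k-\tilde w\|\le2D$ and $\|v_m-y^*\|\le e^{-500}D\le D/6$.

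The gradient step is non-expansive, so $\|\nabla\phi(v_k)\|$ is non-increasing. Summing the standard inequality
$$2\eta\big(\phi(v_j)-\phi(y^*)\big)\le\|v_{j-1}-y^*\|^2-\|v_j-y^*\|^2$$
gives $2\eta\sum_{j=1}^m(\phi(v_j)-\phi(y^*))\le D^2$. The descent lemma gives $\phi(v_j)-\phi(y^*)\ge\frac\eta2(m+1-j)\|\nabla\phi(v_m)\|^2$ for $j\le m$. Together these yield
$$\|\nabla\phi(v_k)\|\le\frac{\sqrt2D}{\eta m}=\sqrt2HD\qquad(k\ge m).\tag{5}$$

*The deviation.* Put $\Delta_k=y_k-v_k$, so that $\tau(y_k)\le\delta+\|\Delta_k\|$. By Lemma 2,
$$\mathbb E_k\|\Delta_{k+1}\|^2\le(1-\eta\lambda)\|\Delta_k\|^2+2\eta H(\delta+\|\Delta_k\|)^2,\tag{6}$$
where $\mathbb E_k$ conditions on the first $k$ steps. Thus a bound $\mathbb E\|\Delta_k\|^2\le b$ with $8H\delta^2/\lambda\le b\le\delta^2$ passes from $k$ to $k+1$. Since $\Delta_0=0$, we get $\mathbb E\|\Delta_m\|^2\le8H\delta^2/\lambda$. So the event $\Omega=\{\|\Delta_m\|\le\delta/4\}$ fails with probability at most $128H/\lambda$.

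Work on $\Omega$. There $D/3\le\|y_m-\tilde w\|\le2D$, which implies
$$\delta/\omega\le2D,\qquad \omega D\le3\delta.\tag{7}$$
Applying (6) conditionally gives $\mathbb E_m\|\Delta_k\|^2\le\delta^2$ and $\mathbb E_m\tau(y_k)^2\le4\delta^2$ for $k\ge m$.

*The average gradient.* Let $\operatorname{av}$ denote the average over $m\le k<m+m'$. Let $b_k$ and $n_k$ be the conditional bias and the centred noise of $\tilde\nabla(y_k)$. Summing the updates gives
$$\operatorname{av}\nabla\phi(y_k)=\frac{v_m-v_{m+m'}}{\eta m'}+\frac{\Delta_m-\Delta_{m+m'}}{\eta m'}-\operatorname{av}b_k-\operatorname{av}n_k.$$
Use (5), Lemma 1 and the orthogonality of the $n_k$. Under $\mathbb E_m$, the four terms have expected norms at most $\sqrt2HD$, $2H\delta/\omega$, $2H\delta$ and $2H\delta/\sqrt\omega$. By (7), their sum is at most $14HD$.

*The gradient at the average.* In the window, (5) and (7) give $\|v_k-v_m\|\le\sqrt2\,\omega D\le5\delta$. Hence
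$$\mathbb E_m\operatorname{av}\|y_k-x_+\|^2\le\mathbb E_m\operatorname{av}\|y_k-v_m\|^2\le(6\delta)^2.$$
Expand $\nabla\phi(y_k)$ around $x_+$. The linear terms average to zero. For $\nu\le1$, Jensen's inequality gives
$$\mathbb E_m\|\nabla\phi(x_+)-\operatorname{av}\nabla\phi(y_k)\|\le\frac{\rho(6\delta)^{1+\nu}}{1+\nu}\le18h\delta\le36HD.$$
For $\nu>1$, the bound is $18\rho_1\delta^2\le36HD$.

Therefore $\mathbb E_m\|\nabla\phi(x_+)\|\le50HD$ on $\Omega$. By Markov's inequality, $\|\nabla\phi(x_+)\|\le\lambda D/2$ except with probability $(128+100)H/\lambda<1/2$. In that case strong convexity gives $\|x_+-y^*\|\le D/2$. So $\|x_+-\tilde w\|\ge D/2$, and the trial is accepted. ∎

We now construct the instance for Theorem 3, with $w_0=0$. Let $W$ be a $d\times d$ GOE matrix. It is symmetric, with independent centred Gaussian entries of variance $1/d$ above the diagonal and $2/d$ on it. As $d\to\infty$, its spectral distribution converges in probability to the semicircle law $\mathrm{sc}$ on $[-2,2]$, and $\|W\|\to2$ in probability [15].

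Fix smooth functions $\psi,\vartheta:[0,\infty)\to[0,1]$ such that:

* $\psi=1$ on $[0,2]$ and $\psi=0$ on $[3,\infty)$;
* $\vartheta$ is non-decreasing, with $\vartheta=0$ on $[0,1]$ and $\vartheta=1$ on $[2,\infty)$.

For $\|W\|\le3$, each derivative of $x\mapsto\frac12\psi(\|x\|)x^\top Wx$ is bounded independently of $d$. Let $k_1$ bound its Hessian, and set
$$\Psi(x)=\tfrac12\psi(\|x\|)\,x^\top Wx+k_1\int_0^{\|x\|}s\,\vartheta(s)\,ds.$$
Let $k_2=k_2(p)$ bound the derivatives of $\Psi$ of orders $2,\dots,p+2$ when $\|W\|\le3$. For $\varepsilon\in(0,1)$, define
$$t=\frac{\bar h}{3+2k_2},\qquad\beta=\mu+(2+\varepsilon)t,\qquad b=\mu\min\{R,r\}\,e_1,$$
$$f(w)=\tfrac\beta2\|w\|^2-\langle b,w\rangle+tr^2\Psi(w/r).\tag{8}$$

**Lemma 4 (admissibility).** *On the event $\mathcal G=\{\|W\|\le2+\varepsilon\}$, the function (8) satisfies (A1) and (A3). Its minimizer is $w^*=(\beta I+tW)^{-1}b$, and $\frac\mu L\min\{R,r\}\le\|w^*\|\le R$.*

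*Proof.* The integral in $\Psi$ has Hessian at least $\vartheta(\|x\|)I$. So $\nabla^2\Psi\succeq W$ for $\|x\|\le2$, and $\nabla^2\Psi\succeq0$ elsewhere. Thus $\mu I\preceq\nabla^2f\preceq(\mu+(3+k_2)t)I\preceq LI$. The Hölder constant in (A3) is at most $2k_2tr^{-\nu}\le\rho$.

On the ball $\|w\|\le r$, we have $\nabla f(w)=(\beta I+tW)w-b$. The zero of this affine map has norm between $\|b\|/L$ and $\|b\|/\mu$, so it lies in the ball. ∎

Run a method on (8), conditioning on its internal randomness. We give it extra information, which is recorded together with its own observations in a $\sigma$-field $\mathcal F$.

**Lemma 5 (conditional law).** *One can maintain an $\mathcal F$-measurable subspace $U$, and an $\mathcal F$-measurable operator $0\preceq\Sigma\preceq I$ on $U$, such that in a basis adapted to $U\oplus U^\perp$,*
$$W=\begin{pmatrix}W_U&B^\top\\B&W'\end{pmatrix}.$$
*Given $\mathcal F$, the block $W_U$ is known, the rows of $B$ are independent Gaussians with covariance $\Sigma/d$, and $W'$ is an independent GOE block with the original entry variances. There are two kinds of update.*

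*(i) Before each query, and for the output, $U$ grows by one dimension so as to contain that point, and $\Sigma$ becomes $\Sigma\oplus1$.*

*(ii) A gradient query at $w\in U$ replaces $\Sigma$ by*
$$\Sigma-\frac{\Sigma vv^\top\Sigma}{v^\top\Sigma v+\varsigma^2},\qquad v=t\,\psi(\|w\|/r)\,w.\tag{9}$$
*Here $\varsigma=0$ for a full gradient, $\varsigma=\sigma$ for a stochastic gradient, and $0/0=0$. Function values give no further information.*

*Proof.* Start with $U=\{0\}$. For (i), choose a basis of $U^\perp$ whose first vector is the new direction, which is arbitrary if the point already lies in $U$. This rotation preserves the stated form of the law. Reveal the first row of $B$ and the first diagonal entry of $W'$. The rest of the first column of $W'$ becomes a new column of $B$, with independent entries of variance $1/d$.

For (ii), $\nabla f(w)$ equals $Wv-b$ plus a multiple of $w$ determined by $\|w\|$ and $w^\top Ww$. Its component in $U$ is therefore known, and the noise in $U$ is independent of $W$. The component of the answer in $U^\perp$ reveals $Bv$, with independent $N(0,\varsigma^2/d)$ noise in each coordinate. Gaussian conditioning, row by row, gives (9).

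Finally, $f(w')$ is known for $w'\in U$. So is $\langle\xi,w'\rangle=\langle G(w)-\nabla f(w),w'\rangle$ for each earlier stochastic query $w$. ∎

Write $w^*=(w^*_U,w^*_\perp)$ and define the potential
$$\Phi=\langle w^*_U,\Sigma w^*_U\rangle+\|w^*_\perp\|^2.$$
Let $q_\varepsilon\in(0,1)$ solve $q_\varepsilon+1/q_\varepsilon=\beta/t$.

**Lemma 6 (unseen part of the solution).** *Fix $0<\alpha<q_\varepsilon^2$ and a stage at which $k=\dim U$ is fixed. With probability tending to one as $d\to\infty$, the event $\mathcal G$ holds and $\|w^*_\perp\|^2\ge\alpha\Phi$.*

*Proof.* Enlarging the probability space if necessary, write $B=M+Z\Sigma^{1/2}$. Here $M$ is known, and $Z$ has independent $N(0,1/d)$ entries and is independent of $(\mathcal F,W')$.

On the event $\{\|W'\|\le2+\varepsilon\}\supseteq\mathcal G$, put $Q=(\beta I+tW')^{-1}$, so that $\|Q\|\le1/\mu$. On $\mathcal G$, the second block row of the equation for $w^*$ reads
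$$w^*_\perp=Q(b_\perp-tMw^*_U)-tQZ\Sigma^{1/2}w^*_U.$$
Let $\Pi$ be the projection onto the orthogonal complement of $Qb_\perp$ and the columns of $QM$. It removes the first term, whatever the value of $w^*_U$. Hence
$$\|w^*_\perp\|^2\ge t^2\lambda_{\min}(Z^\top Q\Pi QZ)\,\langle w^*_U,\Sigma w^*_U\rangle.\tag{10}$$

Given $(\mathcal F,W')$, the $k\times k$ matrix $Z^\top Q\Pi QZ$ has mean $d^{-1}\operatorname{tr}(Q\Pi Q)I$, and each entry has variance at most $2/(\mu^4d)$. Moreover, $|\operatorname{tr}(Q\Pi Q)-\operatorname{tr}Q^2|\le(k+1)/\mu^2$. So the coefficient in (10) converges in probability to
$$\int\frac{d\,\mathrm{sc}(s)}{(\beta/t+s)^2}=\frac{q_\varepsilon^2}{1-q_\varepsilon^2}>\frac\alpha{1-\alpha}.$$
The equality follows by differentiating the identity $\int(x+1/x+s)^{-1}d\,\mathrm{sc}(s)=x$ for $0<x<1$. Rearranging (10) proves the lemma. ∎

**Proof of Theorem 1** (smooth problem). Consider
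$$V=A(f(x)-f^*)+\tfrac12(1+\mu A)\|z-w^*\|^2.$$
In an accepted trial, expand the square defining $z_+$ and use convexity of the squared norm:
$$\begin{aligned}\tfrac{1+\mu A_+}2\|z_+-w^*\|^2\le{}&\tfrac{1+\mu A}2\|z-w^*\|^2+a\Big[\tfrac\mu2\|x_+-w^*\|^2-\langle u,x_+-w^*\rangle\Big]\\&-a'\langle u,z-x_+\rangle+\frac{a^2\|u\|^2}{2(1+\mu A_+)}.\end{aligned}$$
The bracket is at most $f^*-f(x_+)$. Also $f(x_+)-f(x)\le\langle u,x_+-x\rangle$. Therefore
$$V_+\le V-(A+a')\langle u,\tilde w-x_+\rangle+\frac{a^2\|u\|^2}{2(1+\mu A_+)}.$$
The acceptance test is equivalent to $\langle u,\tilde w-x_+\rangle\ge\|u\|^2/(2\lambda)$. Since $(A+a')(1+\mu A_+)\ge A_+(1+\mu A)=\lambda a^2$, we get $V_+\le V$. Thus $V\le R^2/2$ on every sample path.

The first acceptance gives $A=1/\lambda$. The equation for $a$ gives $\sqrt{A_+}-\sqrt A\ge1/(2\sqrt\lambda)$ and $A_+\ge(1+\sqrt{\mu/\lambda})A$. The error bound now follows from $f(x)-f^*\le R^2/(2A)$. For $\nu\le1$, Lemma 3 gives the claim about $K$.

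Let $\nu>1$ and $\mu>0$. The bound on $V$ keeps $x$, $z$, and hence $\tilde w$, within $R\sqrt{1+\lambda/\mu}$ of $w^*$. Also $D\le\|\tilde w-w^*\|$, because $\phi(y^*)\le\phi(w^*)$ and $f(y^*)\ge f^*$. So Lemma 3 applies to every trial if $R\le R_0=H/(2\rho_1\sqrt{1+\lambda/\mu})$. ∎

**Proof of Theorem 2** (non-smooth regularizer). Condition on $\tilde w^s$. Put $D=\|\tilde w^s-w^*\|$ and $e_k=\mathbb E\|w^s_k-w^*\|^2$. Let $k_0=4mH/\mu\in[4,m/2]$ and $j=k+k_0$, so that $\eta_k=4/(\mu j)\le1/L$.

The proximal map is non-expansive and sends $w^*-\eta_k\nabla f(w^*)$ to $w^*$. Apply Lemma 2 with $\phi=f$, using
$$\mathbb E\tau(w^s_k)^2\le2e_k+2D^2,\qquad(\eta_k/\mu+\eta_k^2m)H^2\le\tfrac98\eta_kH\le\eta_k\mu/4.$$
This gives
$$e_{k+1}\le\Big(1-\frac2j\Big)e_k+\frac{8j+32m}{j^2}\cdot\frac{H^2D^2}{\mu^2}.$$
Multiply by $j(j-1)$, use $j\le3m/2$, and sum over $k<m$. The terms telescope, and
$$m^2e_m\le k_0^2D^2+44m^2H^2D^2/\mu^2=60m^2H^2D^2/\mu^2.$$
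Iterating over the epochs proves the theorem. ∎

**Proof of Theorem 3** (strongly convex lower bound). The number of stages is bounded independently of $d$. So, with probability tending to one, the conclusion of Lemma 6 holds after every enlargement of $U$. Work on this event.

Initially $\Phi=\|w^*\|^2$, and enlarging $U$ does not change $\Phi$. By (9), the Cauchy–Schwarz inequality and Lemma 6, a gradient query decreases $\Phi$ by
$$\frac{\langle v,\Sigma w^*_U\rangle^2}{v^\top\Sigma v+\varsigma^2}\le\frac{v^\top\Sigma v}{v^\top\Sigma v+\varsigma^2}\,(1-\alpha)\Phi.$$
A full gradient therefore multiplies $\Phi$ by at least $\alpha$. For a stochastic gradient, $v^\top\Sigma v\le9t^2r^2\le h^2r^2=\sigma^2/m$. So it multiplies $\Phi$ by at least $(m+\alpha)/(m+1)\ge e^{-(1-\alpha)/m}$. Since the output lies in the final $U$,
$$\|\hat w-w^*\|^2\ge\|w^*_\perp\|^2\ge\alpha\Phi\ge\big(\alpha e^{-(1-\alpha)}\big)^{S+1}\|w^*\|^2.$$

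As $\varepsilon\to0$, we have $q_\varepsilon\to q_0=q(4t)$. Put $q'=q_0e^{-(1-q_0^2)/2}$. Then $q'\ge q_0/\sqrt e$. Also $q'\ge q_0^2$, so $1-q'\le2(1-q_0)$. By (3),
$$q^{-1}(q')\ge t/\sqrt e>t/2.$$
We can therefore fix $\varepsilon$ and $\alpha$ with $\alpha e^{-(1-\alpha)}\ge q(t/2)^2$.

Take $d$ so large that the event above has probability greater than $2/3$. By averaging, it has conditional probability at least $2/3$ for some fixed $W\in\mathcal G$. Lemma 4 completes the proof, with $c_p=1/(6+4k_2)$. ∎

**Proof of Theorem 4** (non-strongly convex lower bound). Let $w_0=0$, $N=mS$, $T=4S$, $t=\bar h/8$ and $\ell=rh/\bar h\ge r$. For orthonormal vectors $u_1,\dots,u_T$, put $x_j=\langle u_j,w\rangle$ and $x_0=R/\sqrt T$. Define
$$f(w)=\sum_{j=1}^T\varphi(x_{j-1}-x_j),\qquad\varphi(s)=t\ell^2\Big(\sqrt{1+s^2/\ell^2}-1\Big).$$
We have
$$|\varphi'|\le t\ell,\qquad0\le\varphi''\le t,\qquad|\varphi'''|\le t/\ell,\qquad\varphi(s)\ge\tfrac13\min\{ts^2,t\ell|s|\}.$$
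The difference operator has norm at most $2$. So $0\preceq\nabla^2f\preceq4tI\preceq LI$, and (A3) holds because $8t\ell^{-\nu}\le\rho$. The minimum value $0$ is attained at a point of norm $R$.

Let $j\ge0$ be the largest index with $x_j\ne0$. If $j=T$, put $G(w)=\nabla f(w)$. Otherwise put
$$G(w)=\nabla f(w)+(m\xi-1)\langle\nabla f(w),u_{j+1}\rangle u_{j+1},\qquad\xi\sim\mathrm{Bernoulli}(1/m).$$
This is unbiased, with variance at most $mt^2\ell^2\le\sigma^2$.

Call a query *revealing* if it is a full gradient or has $\xi=1$. The *level* of a query or output is the number of earlier revealing queries. If $w\perp u_{k+1},\dots,u_T$, the answer at $w$ depends only on $u_1,\dots,u_{k+1}$. If the query is also non-revealing, the answer depends only on $u_1,\dots,u_k$.

Choose the vectors inductively, for all $2^N$ noise sequences at once. Take $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to every query and output of level at most $k$. These points are determined by $u_1,\dots,u_k$, because all later vectors are also chosen orthogonal to them. The choice is possible when $d>T+2^N(N+S+1)$.

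By Markov's inequality, with probability at least $2/3$ fewer than $3S$ samples equal $1$. The output then has level below $T$, so $x_T=0$. Jensen's inequality gives
$$f(\hat w)\ge T\varphi(R/T^{3/2})\ge\frac1{384}\min\Big\{\frac{\bar hR^2}{S^2},\frac{\sigma R}{\sqrt N}\Big\}.$$

For the remaining term, repeat the construction with $\varphi(s)=Ls^2/8$, $G=\nabla f$ and $T=N+S+1$, counting every query as revealing. This gives $f(\hat w)\ge LR^2/(8T^2)\ge LR^2/(72N^2)$. The harder of the two instances proves the theorem. ∎

**Proof of Corollary 1** (optimal rates). The lower bounds follow from Theorems 3 and 4, using $f-f^*\ge\frac\mu2\|\cdot-w^*\|^2$ for (i).

For the upper bounds, run the algorithms with $\lfloor m/p\rfloor$ in place of $m$, so that they respect the budget. This multiplies $h$ by a factor in $[1,\sqrt{2p}]$. The condition $mH\ge L+\lambda$ then holds for the new parameters if $C_p$ is large enough. With $J=\lfloor S/2\rfloor$ trials, $K\ge J/2$ with probability at least $1/2$.

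(i) There are three cases, each of which uses (3).

* If $h\ge L-\mu$, use only full gradients. The triple momentum method [16] has distance $O((1-\sqrt{\mu/L})^SR)$ after $S$ gradients, with a constant depending on $L/\mu$. Its rate is at most $q(4(L-\mu))$.
* If $h<L-\mu$ and $16H\le\mu$, Theorem 2 and Markov's inequality give the rate $8H/\mu\le q(128H)$.
* Otherwise, $\mu\le\lambda$ and Theorem 1 gives the rate
$$\big(1+\sqrt{\mu/\lambda}\big)^{-1/8}\le1-\tfrac1{16}\sqrt{\mu/\lambda}\le q(1024\lambda).$$
For $\nu>1$, first reach distance $R_0$ by gradient descent. Its cost is independent of $S$, so it does not affect the limit.

(ii) Theorem 1 gives error $O(hR^2/S^2)$. Nesterov's method [17] gives $O(LR^2/S^2)$ from $S$ full gradients. Lan's method [18] gives expected error $O(LR^2/N^2+\sigma R/\sqrt N)$ from $N=mS$ stochastic gradients, and Markov's inequality turns this into a bound with probability $1/2$. The best of the three has error $O(\Gamma_S)$. ∎
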